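# Tight Sample Complexity for Learning Sparse Gaussian Causal Orders Using Regression Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to learn a causal order from two environments that share a linear Gaussian structural equation model and differ in their noise variances. Suppose that there are $p$ variables, that both covariance matrices have eigenvalues bounded away from zero and infinity, and that Markov blankets have size at most $s\le p^{1/2-\epsilon}$. Suppose also that every edge of the transitive reduction has strength at least $\tau$, where the strength is the edge coefficient times the difference between the variance ratios of its endpoints, in absolute value. For large $p$, $s\ge5$ and $\tau\le 1/20$, we prove that the minimax sample size is of order
$$\frac{\log p}{\tau^2}+\frac{s\log p}{\tau}.$$
The second term comes from an example in which many weak edges imitate a hidden confounder and conceal the direction of a strong edge, although all variables are observed. A polynomial-time algorithm attains the bound without faithfulness. If the essential graph is given, $O(s+\tau^{-2}\log p)$ samples suffice.

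## 1 Introduction

A single Gaussian distribution determines a causal structure at best up to Markov equivalence. More can be learned from several environments in which the functional relations stay fixed and the exogenous noises vary. Ghassami, Salehkaleybar, Kiyavash and Zhang [1] proposed to use such data by testing which regression coefficients are invariant. They gave a complete baseline algorithm and a local algorithm, LRE, designed to need less time and fewer samples. Both start by obtaining the essential graph from conditional independence tests. Their analysis controls false rejections but gives no sample size. We ask how far the sample size can be reduced by any algorithm.

Consider the model $X_1=N_1$, $X_2=bX_1+N_2$, and suppose that the second environment multiplies the variance of $N_i$ by $r_i$. The two covariance matrices satisfy
$$\Sigma_2\Sigma_1^{-1}=\begin{pmatrix} r_1&0\\ b(r_1-r_2)&r_2\end{pmatrix}.$$
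The position of the zero reveals the direction of the edge. With $\tau=|b(r_1-r_2)|$, about $\tau^{-2}$ samples locate it. One might therefore expect a sparse graph to need about $\tau^{-2}\log p$ samples, plus the usual $s\log p$ for sparse regression.

This expectation is false. Give both variables about $s$ common parents, each with a coefficient of order $\sqrt{\tau/s}$. These parents cannot be detected until the sample size is of order $s\log p/\tau$. Together they act as a confounder with variance of order $\tau$. We show that this confounder can be tuned so that the reversed edge gives exactly the same distribution of the pair in every environment. We also show that, in the class described in the abstract, no other obstruction costs more.

**Related Work.** Identification from changing variances is classical in source separation [2]. It was developed for causal models in [1, 3, 4] and extended to nonlinear mechanisms in [5].

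Several finite-sample results are recent. Rathod et al. [6] state an $\Omega(p\log p)$ bound for covariance-based estimators under Student's $t$ noise. Bi et al. [7] obtain minimax rates for an unstructured mixing matrix, where two environments require order $p^2$ samples. Li [8] finds the optimal sample order, at a family of alternatives, for testing an edge from two targeted variance changes. In the different setting of one environment with equal noise variances, Gao, Tai and Aragam [9] determine the optimal dependence on dimension and in-degree, with the signal strength held constant. Zhao [10] studies how weak edges affect confidence intervals in fixed dimension. To our knowledge, no matching bounds were known for sparse graphs in the model of [1].

Our tools have earlier sources. Reading ancestors from the support of a regression vector parallels ancestor regression [11], which relies on non-Gaussianity. The error rate $n^{-1/2}+s\log p/n$ and the sparse mixture method for proving it necessary are known for precision matrices [12] and sparse regression [13]. Those lower bounds concern the value of a coefficient and do not imply that a causal order is hard to learn. For that, the mixture must reverse an edge while keeping independent noises and common coefficients in all environments. Our estimator uses the debiasing idea of [14], in the residual balancing form of [15].

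**Contribution.** We determine the minimax sample size for sparse, well-conditioned Gaussian models, simultaneously in $p$, $s$ and $\tau$ (Theorem 1). Section 3 gives the lower bounds. They hold for all algorithms, including those of [1]. Section 4 gives a matching polynomial-time algorithm. It also shows that the term $s\log p/\tau$ is the cost of not knowing the essential graph.

## 2 Regression-Based Causal Order Learning

We consider the linear structural equation model
$$X_i=\sum_{X_j\in PA(X_i)}b_{ij}X_j+N_i,\qquad i=1,\dots,p,$$
over a DAG whose edges are the nonzero entries of $\mathbf B=(b_{ij})$. All variables are observed. In environment $E_e$, $e\in\{1,2\}$, the noises are independent centered Gaussians with positive diagonal covariance matrix $\mathbf\Lambda_e$. Thus $\Sigma_e=\mathbf A\mathbf\Lambda_e\mathbf A^T$, where $\mathbf A=(\mathbf I-\mathbf B)^{-1}$. The *variance ratio* of $X_i$ is $r_i=[\mathbf\Lambda_2]_{ii}/[\mathbf\Lambda_1]_{ii}$. The algorithm is not told which noises changed.

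A *causal order* lists each variable after its parents. Together with $\Sigma_1$ it determines $\mathbf B$, by regression of each variable on its predecessors.

**Definition 1.** An edge $X_j\to X_i$ is *principal* if it is the only directed path from $X_j$ to $X_i$. Its *strength* is $|b_{ij}(r_j-r_i)|$.

The principal edges form the transitive reduction, so they generate all ancestral relations.

**Lemma 1.** Let $\mathbf T=\Sigma_2\Sigma_1^{-1}$.

(a) $T_{jj}=r_j$. For $i\ne j$, $T_{ij}=0$ unless $X_j$ is an ancestor of $X_i$. If $X_j\to X_i$ is principal, then $T_{ij}=b_{ij}(r_j-r_i)$.

(b) An ordering is a causal order of some model with covariances $(\Sigma_1,\Sigma_2)$ if and only if it makes $\mathbf T$ lower triangular.

(c) If every principal edge has positive strength, then $(\Sigma_1,\Sigma_2)$ determines the model. If a principal edge $X_j\to X_i$ has strength zero, then there is a model with the same covariances in which $X_j$ is not an ancestor of $X_i$.

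The proof is in Appendix A. Without faithfulness, positive strength of the principal edges is thus the exact condition for identifiability. We will require a quantitative version of this condition. Other edges may be arbitrarily weak.

**Assumption 1 (Regularity).** The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[1/\kappa,\kappa]$. The Markov blanket of each variable, consisting of its parents, its children and their other parents, has at most $s$ elements.

**Definition 2.** The class $\mathcal P(p,s,\tau,\kappa)$ consists of the models that satisfy Assumption 1 and whose principal edges all have strength at least $\tau$. The *minimax sample size* $n^*$ is the least $n$ for which some algorithm, given $n$ independent samples from each environment, returns a causal order with probability at least $3/4$ on every model in the class.

**Theorem 1.** Fix $\kappa\ge16$ and $\epsilon\in(0,1/2)$. There are positive constants $c,C,p_0$, depending only on $\kappa$ and $\epsilon$, such that for $p\ge p_0$, $5\le s\le p^{1/2-\epsilon}$ and $0<\tau\le1/20$,
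$$c\left(\frac{\log p}{\tau^2}+\frac{s\log p}{\tau}\right)\le n^*\le C\left(\frac{\log p}{\tau^2}+\frac{s\log p}{\tau}\right).$$

The lower bound follows from Theorems 2 and 3 below, since $\log(p/(12s^2))\ge\epsilon\log p$ for large $p$. The upper bound follows from Theorem 4.

The rate changes form at $\tau=1/s$. For weaker signals, the blanket size has no effect on the order of $n^*$. For stronger signals, $n^*$ is proportional to $1/\tau$.

The bounds of [1] use the maximum degree $\Delta$. The largest blanket has between $\Delta$ and $\Delta^2$ elements. For graphs of maximum degree $\Delta$, our lower bound therefore holds with $s=\Delta$ and our upper bound with $s=\Delta^2$. We do not determine the exact dependence on $\Delta$.

## 3 Lower Bounds for All Algorithms

Both constructions in this section have a continuum of environments, indexed by $z\in[1,3]$. The environments $E_1$ and $E_2$ are $z=1$ and $z=3$. The bounds hold for $n_{\rm tot}$ independent samples divided among these environments in any fixed way. For Theorem 1, take $n_{\rm tot}=2n$.

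**Theorem 2.** Let $p\ge300$ and $0<\tau\le1/20$. An algorithm that returns a causal order with probability at least $3/4$ throughout $\mathcal P(p,1,\tau,16)$ needs $n_{\rm tot}\ge\tau^{-2}\log p$, even if it is given the essential graph.

The proof, a standard use of Fano's inequality, is in Appendix B. Our main lower bound is the following.

**Theorem 3.** Let $s\ge5$, $p>12s^2$ and $\tau=b\gamma$, where $0<b\le1/10$ and $0<\gamma\le1/2$. The class $\mathcal P(p,s,\tau,16)$ contains a model $Q$ and a finite family $\{P_S\}$ with the following properties.

(a) The graph of $Q$ has maximum degree three and contains an edge $Y\to X$ with coefficient $b$. Every $P_S$ contains the edge $X\to Y$ with coefficient $b/(1+b^2)$.

(b) If
$$n_{\rm tot}\le\frac{s}{84\,\tau}\log\frac{p}{12s^2},\tag{1}$$
then the law of the data under $Q$ is at total variation distance less than $1/5$ from the uniform mixture of its laws under the $P_S$.

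An algorithm that succeeds with probability $3/4$ on all these models would force this distance to be at least $1/2$. We describe the models here and verify the theorem in Appendix C.

**The common chain.** The variables are $Z_1,\dots,Z_{p-2},X,Y$. In every model,
$$Z_l=aZ_{l-1}+N_l,\qquad a=1/10,\quad Z_0=0.$$
The variance of $N_l$ is $z$ if $p-l$ is even and $1$ otherwise. Write $\tilde X=X-aZ_{p-2}$ and $\tilde Y=Y-aZ_{p-2}$.

**The model $Q$.** Put $y=1+\gamma z$ and
$$\tilde Y=N_Y,\qquad \tilde X=b\tilde Y+N_X,\qquad \operatorname{Var}N_Y=y,\quad \operatorname{Var}N_X=1.$$

**The models $P_S$.** Let $k=\lfloor(s-3)/2\rfloor$. Let $L$ be the set of indices $2\le l\le p-4$ with $p-l$ even. Fix $k$ disjoint blocks of $L$, each of size $q=\lfloor|L|/k\rfloor$, and let $S$ contain one index from each block. Put
$$b'=\frac b{1+b^2},\qquad \theta=\frac b{1-b+b^2},\qquad H=\sqrt{\frac{\theta\gamma}k}\sum_{l\in S}(Z_l-aZ_{l-1}).$$
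Then $H$ is a combination of $2k$ observed variables and has variance $h=\theta\gamma z$. The remaining equations are
$$\tilde X=H+N'_X,\qquad \tilde Y=b'\tilde X+(1-b')H+N'_Y,$$
with noise variances
$$v=\operatorname{Var}N_X'=1+b^2y-h,\qquad w=\operatorname{Var}N'_Y=y-h-b'^2v.$$

No coefficient depends on $z$. The parameters are chosen so that $(\tilde X,\tilde Y)$ has the same law under $Q$ and $P_S$ for every $z$. The models differ only in the weak correlations between this pair and the noises indexed by the unknown set $S$.

**Example 1.** Take $b=1/10$ and $\gamma=10\tau$. The edge between $X$ and $Y$ has a constant coefficient in all the models, and the order of the other variables is known. Its direction still cannot be learned under (1).

**Example 2.** Suppose an algorithm may leave edges undirected, as those of [1] do, but orients some edge wrongly with probability at most $\alpha$ on each model in the class. Under (1), it outputs $Y\to X$ on the model $Q$ with probability less than $\alpha+1/5$. If its guarantee does not assume sparsity, we may take $s=\lfloor\sqrt p/6\rfloor$ for $p\ge900$. For $\alpha\le1/4$, it then needs $\Omega(\sqrt p/\tau)$ samples to orient a graph of maximum degree three with probability $1/2$.

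Assuming faithfulness, or the Regression Stability Assumption of [1], does not remove the two-environment bound of Theorem 3. The eigenvalue, strength and total variation inequalities in its proof are strict. They survive small perturbations of the finitely many models, and on a fixed DAG both assumptions hold outside a null set of parameters.

## 4 Residual Balancing Algorithm

Let $\beta_j$ be the coefficient vector in the regression of $X_j$ on all other variables $X_{-j}$ in environment $E_1$. Let $\varepsilon_j=X_j-\beta_j^TX_{-j}$, and let $\omega_j$ be its variance in $E_1$. Then $\omega_j=1/[\Sigma_1^{-1}]_{jj}\in[1/\kappa,\kappa]$, and the coefficient vector of $\varepsilon_j$ is $\omega_j$ times column $j$ of $\Sigma_1^{-1}$. Hence
$$C_{ij}:=\operatorname{Cov}_{E_2}(X_i,\varepsilon_j)=\omega_jT_{ij}.\tag{2}$$

By the normal equations, this regression is invariant exactly when $C_{ij}=0$ for all $i\neq j$. An invariance test records only whether this holds. Lemma 1 shows that the coordinates in which it fails are descendants of $X_j$, so we estimate each $C_{ij}$ separately.

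Since $\Sigma_1^{-1}=(\mathbf I-\mathbf B)^T\mathbf\Lambda_1^{-1}(\mathbf I-\mathbf B)$, the vector $\beta_j$ is supported on the Markov blanket of $X_j$. Substituting a sparse estimate into (2) gives an error bound of order $\sqrt{s\log p/n}$, and hence a sample size of order $s\log p/\tau^2$. Stage 2 below removes the first-order part of this error.

Write $\mathbf x_j\in\mathbb R^n$ for the observations of $X_j$ in $E_1$, and $\mathbf x_{-j}$ for the matrix of the other columns. Primes denote data from $E_2$. For $\alpha\in(0,1)$, put
$$t=\log(20p^3/\alpha),\qquad \lambda=8\kappa^2\sqrt{t/n},\qquad \eta=\lambda+512\kappa s\lambda^2.$$

> **Algorithm 1: Residual Balancing**
>
> **Input:** $n$ samples from each environment, and $s,\kappa,\alpha$.
>
> **Stage 1:** For each $j$, let $\hat\beta_j$ minimize $\|\beta\|_1$ subject to $\|\mathbf x_{-j}^T(\mathbf x_j-\mathbf x_{-j}\beta)\|_\infty\le n\lambda$.
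>
> **Stage 2:** For each $i\ne j$, let $\mathbf u_{ij}\in\mathbb R^n$ minimize $\|\mathbf u\|_2$ subject to $\|\mathbf x_{-j}^T\mathbf u-\mathbf x_{-j}'^T\mathbf x_i'\|_\infty\le n\lambda$. Take $\mathbf u_{ij}=0$ if this is infeasible. Set
> $$\hat C_{ij}=\tfrac1n\mathbf x_i'^T(\mathbf x'_j-\mathbf x'_{-j}\hat\beta_j)-\tfrac1n\mathbf u_{ij}^T(\mathbf x_j-\mathbf x_{-j}\hat\beta_j).$$
>
> **Stage 3:** Declare $X_j$ an ancestor of $X_i$ whenever $|\hat C_{ij}|>\eta$.
>
> **Output:** The declared relations, and an ordering consistent with them if one exists.

Stage 1 is the Dantzig selector [16]. The algorithm solves $p$ linear programs and $p(p-1)$ convex quadratic programs, so it runs in polynomial time.

**Analysis of the Algorithm.** The first part of the next theorem needs no condition on strengths. It applies whichever noises have changed.

**Theorem 4.** Suppose Assumption 1 holds with $s\ge1$, and $n\ge C_0\kappa^2st$ for a sufficiently large absolute constant $C_0$. With probability at least $1-\alpha$, every declared relation is true and every principal edge of strength greater than $2\kappa\eta$ is declared.

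In particular, for $\tau\le1$, the algorithm returns a causal order on $\mathcal P(p,s,\tau,\kappa)$ with probability at least $1-\alpha$ whenever
$$n\ge C_\kappa\left(\frac1{\tau^2}+\frac s\tau\right)t,$$
where $C_\kappa$ depends only on $\kappa$.

The proof is in Appendix D. The notion of completeness in [1] treats the essential graph as an input. That input changes the sample complexity.

**Theorem 5.** Let $\tau\le1$. If the essential graph is given, a polynomial-time algorithm returns a causal order on $\mathcal P(p,s,\tau,\kappa)$ with probability at least $1-\alpha$ whenever $n\ge C_\kappa(s+t/\tau^2)$.

The proof is in Appendix E. For instance, take $\tau=s^{-1/2}$ within the range of Theorem 1. By Theorems 2 and 5, the minimax sample size with the essential graph is of order $s\log p$. Without it, the order is $s^{3/2}\log p$.

# Appendices

## A Proof of Lemma 1

(a) We have $\mathbf T=\mathbf A\operatorname{diag}(r)(\mathbf I-\mathbf B)$ and $\mathbf A=\mathbf I+\mathbf A\mathbf B$. Therefore
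$$T_{ij}=r_j\mathbf 1\{i=j\}+\sum_{X_l\in CH(X_j)}A_{il}\,b_{lj}\,(r_j-r_l),$$
where $CH(X_j)$ is the set of children of $X_j$. Here $A_{ii}=1$, and for $l\ne i$ we have $A_{il}=0$ unless $X_l$ is an ancestor of $X_i$. So the sum vanishes unless $X_j$ is a proper ancestor of $X_i$. For a principal edge, only $l=i$ contributes.

(b) Necessity follows from (a). Conversely, suppose $\mathbf T$ is lower triangular. Write $\Sigma_1=\mathbf L\mathbf D\mathbf L^T$, with $\mathbf L$ unit lower triangular and $\mathbf D$ diagonal. The matrix
$$\mathbf D':=\mathbf L^{-1}\Sigma_2\mathbf L^{-T}=\mathbf L^{-1}\mathbf T\mathbf L\mathbf D$$
is symmetric, positive definite and lower triangular. It is therefore diagonal with positive entries. The coefficients $\mathbf I-\mathbf L^{-1}$ and noise covariances $\mathbf D,\mathbf D'$ give the required model.

(c) If all principal edges have positive strength, then by (a) the orderings in (b) are exactly the causal orders of the true graph. Any model with these covariances thus shares a causal order with the true model, and so equals it.

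Now let $X_j\to X_i$ be principal with strength zero. Contracting this edge creates no directed cycle, so some causal order has $X_j$ immediately before $X_i$. Since $T_{ij}=0$, exchanging the two keeps $\mathbf T$ lower triangular. Part (b) gives the second model. ∎

## B Proof of Theorem 2

Form $m=\lfloor p/2\rfloor$ independent pairs. A leftover variable is isolated and has unit variance. Put $y=(1+z)/2\in[1,2]$. In each pair $(X,Y)$, the noises have variances $y$ and $1$, respectively, and there is one edge, with coefficient $\tau$.

Call the pair *forward* if the edge is $X\to Y$, and *reversed* otherwise. Either way the strength is $\tau$. The singular values of $\mathbf A$ lie in $[1/(1+\tau),1/(1-\tau)]$. So all these models belong to $\mathcal P(p,1,\tau,16)$, and they have the same essential graph.

The two possible covariance matrices of a pair both have determinant $y$. For one sample,
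$$\begin{aligned}\mathrm{KL}(\text{reversed}\,\|\,\text{forward})&=\frac12\left[\frac{y+\tau^2}y+(1-\tau^2)^2+\tau^2y-2\right]\\&=\frac{\tau^2}2\left(y+\frac1y-2+\tau^2\right)\le\frac{\tau^2}2.\end{aligned}$$

Consider the $m$ models with exactly one reversed pair. No two share a causal order. Under each, the data have divergence at most $n_{\rm tot}\tau^2/2$ from the model with all pairs forward. By Fano's inequality, the average success probability is at most $(n_{\rm tot}\tau^2/2+\log2)/\log m$. Success probability $3/4$ thus requires
$$n_{\rm tot}\tau^2/2\ge\tfrac34\log m-\log2\ge\tfrac12\log p,$$
where the last step uses $p\ge300$. ∎

## C Proof of Theorem 3

**Noise variances.** Since $b\le1/10$, we have $b\le\theta\le1.1b\le0.11$. Substitution gives
$$v=(1+b^2)(1+c_1\gamma z),\qquad w=\frac{1+c_2\gamma z}{1+b^2},$$
where
$$c_1=\frac{b^2-\theta}{1+b^2}\in[-0.11,0],\qquad c_2=(1+b^2)(1-\theta)-b^2c_1\in[0.89,1.02].$$
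As $\gamma z\le3/2$, every noise variance in every model lies in $[0.8,3]$.

**Eigenvalues.** In the original variables, the last two equations are
$$\begin{aligned}Q:&\quad Y=aZ_{p-2}+N_Y,&& X=bY+(1-b)aZ_{p-2}+N_X,\\ P_S:&\quad X=aZ_{p-2}+H+N_X',&& Y=b'X+(1-b')(aZ_{p-2}+H)+N_Y'.\end{aligned}$$
Since $\theta\gamma\le0.055$, these two rows of $\mathbf B$ have squared Frobenius norm at most
$$2\big(a^2+\theta\gamma(1+a^2)\big)+b^2<0.16.$$
The chain rows have operator norm $a$. Hence $\|\mathbf B\|<1/2$, and the singular values of $\mathbf A$ lie in $[2/3,2]$. All covariance eigenvalues therefore lie in $[0.35,12]$.

**Markov blankets.** The graph of $Q$ is a path with a triangle at its end. Its degrees and blanket sizes are at most three.

In $P_S$, the moral graph is the union of the chain and a clique on $2k+3$ vertices. These are $X$, $Y$, $Z_{p-2}$ and the $2k$ variables in $H$. Each clique vertex has at most one chain neighbor outside the clique. So every blanket has at most $2k+3\le s$ elements.

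**Strengths.** Each graph has a directed Hamiltonian path, whose edges are exactly the principal edges. Along the chain the ratios alternate between $1$ and $3$, giving strength $2a>\tau$.

A noise with variance proportional to $1+c\gamma z$ has ratio $1+2c\gamma/(1+c\gamma)$. In $Q$, this gives $r_X=1$ and $1+4\gamma/3\le r_Y\le5/3$. The edges $Z_{p-2}\to Y$ and $Y\to X$ thus have strengths at least $4a/3$ and $4\tau/3$.

In $P_S$, it gives $r_X\le1$ and $r_Y\ge1+1.23\gamma$. The edges $Z_{p-2}\to X$ and $X\to Y$ have strengths at least $2a$ and $1.23\gamma b'\ge1.2\tau$.

All these strengths exceed $\tau$. This proves membership in the class and part (a).

**Matching the law of the pair.** Under $Q$, the pair $(\tilde X,\tilde Y)$ has covariance
$$V=\begin{pmatrix}1+b^2y&by\\ by&y\end{pmatrix}.$$
Under $P_S$, we have $\tilde X=H+N_X'$ and $\tilde Y=H+b'N_X'+N_Y'$. The two variances agree with $V$ by the definitions of $v$ and $w$. Since $(1-b')\theta=b'$, the covariance is
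$$h+b'v=b'\gamma z+b'(1+b^2+b^2\gamma z)=b'(1+b^2)(1+\gamma z)=by.$$
So the pair has covariance $V$ under $P_S$ as well.

**One sample.** Fix $z$. Replace the chain by its standardized noises, and replace the pair by $V^{-1/2}(\tilde X,\tilde Y)^T$. This invertible linear map is the same for all the models. Under $Q$, the resulting vector is standard Gaussian.

Under $P_S$, each of $\tilde X$ and $\tilde Y$ has covariance $\sqrt{h/k}$ with the standardized $N_l$ for $l\in S$, and covariance zero with the other chain noises. The transformed covariance is therefore $\mathbf I+\Gamma_S$, where
$$\Gamma_S=\rho\,(g f_S^T+f_Sg^T).$$
Here $f_S$ is $k^{-1/2}$ times the indicator vector of $S$. The unit vector $g$ is supported on the last two coordinates and does not depend on $S$. The scalar $\rho$ satisfies
$$\rho^2=h\,(1,1)V^{-1}(1,1)^T=h\big((1-b)^2+1/y\big)\le2h\le7\tau<\tfrac12.$$

Let $\ell_S$ be the likelihood ratio of $P_S$ to $Q$ for this sample, and let $J=|S\cap S'|$. Since $\rho<1$, the matrix $(\mathbf I+\Gamma_S)^{-1}+(\mathbf I+\Gamma_{S'})^{-1}-\mathbf I$ is positive definite. Gaussian integration then gives
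$$\mathbb E_Q[\ell_S\ell_{S'}]=\det(\mathbf I-\Gamma_S\Gamma_{S'})^{-1/2}.$$
As $g$ is orthogonal to $f_S$ and $f_{S'}$,
$$\Gamma_S\Gamma_{S'}=\rho^2\big((J/k)\,gg^T+f_Sf_{S'}^T\big).$$
Two of its eigenvalues equal $\rho^2J/k$, and the rest are zero. Using $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$, we obtain
$$\mathbb E_Q[\ell_S\ell_{S'}]=(1-\rho^2J/k)^{-1}\le\exp(14\tau J/k).$$
This bound holds for every $z\in[1,3]$.

**All samples.** For independent uniform choices of $S$ and $S'$, the overlap $J$ is binomial with parameters $k$ and $1/q$. Put $u=14\tau n_{\rm tot}/k$. By independence of the samples, the $\chi^2$ divergence of the mixture from $Q$ satisfies
$$1+\chi^2\le\mathbb E\,e^{uJ}=\left(1+\frac{e^u-1}q\right)^k\le\exp(ke^u/q).$$

We have $s/6\le k\le s/2$ and $|L|=\lfloor p/2\rfloor-2\ge p/3\ge k$. Hence $q\ge p/(6k)$, and (1) implies
$$e^u\le\frac p{12s^2}\le\frac q{8k}.$$
The total variation distance is at most $\frac12\sqrt{\chi^2}\le\frac12\sqrt{e^{1/8}-1}<\frac15$. ∎

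## D Proof of Theorem 4

We use two published facts. The first is that $|\chi_n^2/n-1|\le\delta:=4\sqrt{t/n}$ with probability at least $1-2e^{-t}$ when $t\le n$ [17]. Apply this to the sum and the difference of two standardized variables. For $n$ independent copies of a centered jointly Gaussian pair $(U,W)$, it gives
$$\Big|\tfrac1n\textstyle\sum_m U_mW_m-\mathbb E\,UW\Big|\le\delta\sqrt{\operatorname{Var}U\operatorname{Var}W}\tag{3}$$
with probability at least $1-4e^{-t}$.

The second is Theorem 1 of [18]. If $\mathbf x$ has $n$ independent $\mathcal N(0,\Sigma)$ rows, then with probability at least $1-c'e^{-cn}$, for absolute constants $c,c'>0$,
$$\frac{\|\mathbf x d\|_2}{\sqrt n}\ge\frac14\|\Sigma^{1/2}d\|_2-9\sqrt{\frac{\max_l\Sigma_{ll}\,\log p}n}\,\|d\|_1\quad\text{for all }d\in\mathbb R^p.\tag{4}$$
Choose $C_0\ge144^2$ large enough that $c'e^{-cn}\le e^{-t}$. Then $\delta\le1$. Note that $\lambda=2\kappa^2\delta$.

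**The good event.** For $i\ne j$, put
$$\boldsymbol\varepsilon=\mathbf x_j-\mathbf x_{-j}\beta_j,\qquad \boldsymbol\varepsilon'=\mathbf x'_j-\mathbf x'_{-j}\beta_j,\qquad \xi=[\Sigma_2]_{-j,i},\qquad\hat\xi=\tfrac1n\mathbf x_{-j}'^T\mathbf x_i'.$$
Also put $\mathbf u^*=\mathbf x_{-j}([\Sigma_1]_{-j,-j})^{-1}\xi$. Since $\|\xi\|_2\le\kappa$, the entries of $\mathbf u^*$ have variance at most $\kappa^3$. The coefficient vector of $\varepsilon_j$ has squared norm at most $\kappa\omega_j\le\kappa^2$. So the entries of $\boldsymbol\varepsilon'$ also have variance at most $\kappa^3$.

We require (4) for the data matrix of $E_1$. For all $i\ne j$, we also require the following consequences of (3):
$$\begin{gathered}\|\tfrac1n\mathbf x_{-j}^T\boldsymbol\varepsilon\|_\infty\le\lambda,\qquad \|\hat\xi-\xi\|_\infty\le\tfrac\lambda2,\qquad \|\tfrac1n\mathbf x_{-j}^T\mathbf u^*-\xi\|_\infty\le\tfrac\lambda2,\\ \|\mathbf u^*\|_2^2\le2\kappa^3n,\qquad |\tfrac1n\mathbf x_i'^T\boldsymbol\varepsilon'-C_{ij}|\le\tfrac\lambda2.\end{gathered}\tag{5}$$

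The vector $\mathbf u_{ij}$ is a function of $\mathbf x_{-j}$ and the data from $E_2$. The residual $\boldsymbol\varepsilon\sim\mathcal N(0,\omega_j\mathbf I)$ is independent of these. Hence our last requirement,
$$|\mathbf u_{ij}^T\boldsymbol\varepsilon|\le\sqrt{2\kappa t}\,\|\mathbf u_{ij}\|_2,\tag{6}$$
fails with probability at most $2e^{-t}$. Conditions (5) and (6) involve at most $p^3+5p^2$ distinct scalar events. The total failure probability is at most $(4p^3+20p^2+1)e^{-t}\le\alpha$. From now on we assume that all the requirements hold.

**Stage 1.** Let $d=\hat\beta_j-\beta_j$. By (5), $\beta_j$ is feasible, so $\|\hat\beta_j\|_1\le\|\beta_j\|_1$. The $\ell_1$ norm of $d$ outside the support of $\beta_j$ is therefore at most its $\ell_1$ norm on that support. This gives $\|d\|_1\le2\sqrt s\,\|d\|_2$.

By (4) and $n\ge144^2\kappa^2s\log p$, we get $\|\mathbf x_{-j}d\|_2^2/n\ge\|d\|_2^2/(64\kappa)$. Feasibility of both vectors gives $\|\mathbf x_{-j}d\|_2^2/n\le2\lambda\|d\|_1$. Combining these three inequalities,
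$$\|d\|_1\le512\kappa s\lambda.\tag{7}$$

**Stage 2.** By (5), $\mathbf u^*$ is feasible, so $\|\mathbf u_{ij}\|_2^2\le2\kappa^3n$. Expanding the estimator gives
$$\hat C_{ij}-C_{ij}=\big(\tfrac1n\mathbf x_i'^T\boldsymbol\varepsilon'-C_{ij}\big)-\tfrac1n\mathbf u_{ij}^T\boldsymbol\varepsilon+\big(\tfrac1n\mathbf x_{-j}^T\mathbf u_{ij}-\hat\xi\big)^Td.$$
In absolute value, the first term is at most $\lambda/2$ by (5). The second is at most $2\kappa^2\sqrt{t/n}=\lambda/4$ by (6). The third is at most $512\kappa s\lambda^2$, by the constraint on $\mathbf u_{ij}$ and (7). Thus $|\hat C_{ij}-C_{ij}|\le\eta$.

**Stage 3.** A declared pair has $C_{ij}\ne0$. By (2) and Lemma 1, it is a true ancestral relation. A principal edge of strength greater than $2\kappa\eta$ has $|C_{ij}|>2\eta$, so it is declared.

Finally, $\eta=8\kappa^2\sqrt{t/n}+2^{15}\kappa^5st/n$. For large enough $C_\kappa$, the stated sample size gives both $2\kappa\eta<\tau$ and $n\ge C_0\kappa^2st$. The declared relations are then acyclic and include every principal edge. Any ordering consistent with them is a causal order. ∎

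## E Proof of Theorem 5

The essential graph determines the skeleton and the v-structures, and hence the Markov blanket $M$ of each $X_j$. Let $\hat\beta_j$ be the least squares coefficient vector of $\mathbf x_j$ on $\mathbf x_M$. Put $\hat C_{ij}=\mathbf x_i'^T(\mathbf x_j'-\mathbf x_M'\hat\beta_j)/n$. In the notation of Appendix D, with $d$ restricted to $M$,
$$\hat C_{ij}-C_{ij}=\big(\tfrac1n\mathbf x_i'^T\boldsymbol\varepsilon'-C_{ij}\big)-\hat\xi_M^Td.$$
By (3), the first term is at most $\lambda/2$ in absolute value, except with probability $4e^{-t}$. Given $\mathbf x_M$ and the data from $E_2$, we have $d\sim\mathcal N(0,\omega_j(\mathbf x_M^T\mathbf x_M)^{-1})$.

The singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+\sqrt{2t}$ of $\sqrt n$, except with probability $2e^{-t}$ [19]. Take $n\ge16(s+1+t)$, and apply this to the whitened versions of $\mathbf x_M$ and $\mathbf x'_{M\cup\{i\}}$. We obtain
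$$\mathbf x_M^T\mathbf x_M\succeq\frac n{4\kappa}\mathbf I,\qquad\|\hat\xi_M\|_2\le\frac{9\kappa}4.$$
The conditional variance of $\hat\xi_M^Td$ is then at most $81\kappa^4/(4n)$. So $|\hat\xi_M^Td|\le\lambda$, except with probability $2e^{-t}$.

By a union bound, $|\hat C_{ij}-C_{ij}|\le2\lambda$ for all $i\neq j$ with probability at least $1-10p^2e^{-t}\ge1-\alpha$. Stage 3 with threshold $2\lambda$ returns a causal order once $4\kappa\lambda<\tau$. Both requirements on $n$ hold when $n\ge C_\kappa(s+t/\tau^2)$. ∎
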